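# A Short Proof of the Regret Bounds for Batched Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who serves $T$ individuals may be able to collect their responses only $M$ times. For generalized linear rewards in dimension $d$, Ren, Zhou and Kalagnanam bounded the expected regret of a batched UCB algorithm by $\tilde O(d\sqrt T+dT/M)$ and gave a nearly matching lower bound. We give short, self-contained proofs of both results. The upper bound comes from one inequality that telescopes over batches. It needs no eigenvalue perturbation, determinant doubling or comparison with a fully sequential learner. The doubly exponential term of the lower bound follows from two elementary bounds by the AM–GM inequality. We also make two corrections to the algorithm's printed tuning, and show that the upper bound fails if either is omitted.

## 1 Introduction

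Clinical trials and marketing campaigns tailor decisions to individuals, but they learn the outcomes one cohort at a time. Batched bandits model this delay. They were studied without contexts by Perchet et al. (2016) and Gao et al. (2019), and with linear rewards and finitely many actions by Han et al. (2020). Ren, Zhou and Kalagnanam (2022), henceforth RZK, treated generalized linear rewards with arbitrary contexts and decision sets.

The central difficulty is to sum confidence widths that are computed from an outdated design matrix. One line of work follows the eigenvalues of this matrix. RZK import an eigenvalue inequality from Han et al. (2020), and then estimate the difference between two sums of square roots of eigenvalue ratios. Other approaches use eluder dimension and graph matching (Chan et al., 2021), or expand the inverse of the delayed design matrix (Howson et al., 2022).

The simplest earlier argument we know is determinant doubling. Gu et al. (2021) use it for neural bandits, and Wang et al. (2021) use a close variant for linear MDPs. It transfers to the present setting and has three parts:

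1. Count and set aside the batches in which the determinant doubles.
2. In the other batches, compare the outdated widths with fully sequential ones, using Lemma 12 of Abbasi-Yadkori et al. (2011).
3. Sum the sequential widths, using Cauchy–Schwarz and the elliptical potential lemma (Lemma 11 of the same paper).

### 1.1 Our Contributions

First, we replace all three parts by one step (Lemma 5.2). The regret of a batch has a trivial bound and an optimistic bound. A weighted average of the two is at most a fixed multiple of the increase in the log-determinant, so it telescopes. This proves RZK's main result, their Theorem 4.1, with an explicit constant and one logarithmic factor.

The confidence bound is also shortened. Markov's inequality replaces the maximal inequality, and monotonicity along a ray replaces the lemma of Chen et al. (1999) used by RZK. We do not need their assumption $\mu''\ge0$, so the logistic link is covered.

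Second, we observe that the doubly exponential term in RZK's lower bound is at most $d\sqrt T+T/M$. Its proof therefore needs no multiscale construction and no optimization over grids.

Several ingredients are borrowed. The Gaussian mixture comes from de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). Localization along a ray is a standard device in convex M-estimation (Hjort and Pollard, 1993). Applying $\det(I+D)\ge1+\mathsf{Tr}\,D$ to a whole block of observations is familiar from episodic reinforcement learning (Kakade et al., 2020; Li et al., 2022). The clipped potential lemmas there are the closest relatives of Lemma 5.2. The two lower-bound instances come from RZK and from the usual hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). We prove everything we use from these sources.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$, and $e_j$ is the $j$-th coordinate vector. As in RZK, $d^2\le T$ and $M\le T$. Throughout,
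$$\ell=\log(1+T/d^2)\ge\log 2 .$$

### 2.2 Generalized Linear Contextual Bandits

At time $t$ the learner sees a context $x_t$, which may depend on the past. It chooses $a_t$ from an arbitrary set $\mathcal A$ and earns
$$r_t=\mu(\langle\phi_t,\theta^\star\rangle)+\xi_t,\qquad \phi_t=\phi(x_t,a_t)\in\mathbf R^d .$$
We assume $\|\theta^\star\|_2\le1$ and $\|\phi(x,a)\|_2\le1$. Given the past, including $x_t$ and $a_t$, the noise satisfies $\mathbf E[e^{s\xi_t}]\le e^{s^2/2}$ for all real $s$.

The inverse link $\mu$ is nondecreasing, differentiable and $L_\mu$-Lipschitz. For a known $\kappa>0$,
$$\mu'(\langle\phi,\theta\rangle)\ge\kappa\quad\text{whenever }\|\phi\|_2\le1\text{ and }\|\theta-\theta^\star\|_2\le2. \tag{2.1}$$
We abbreviate this model as GLCB. Maxima over $\mathcal A$ are assumed to be attained.

### 2.3 Batched Learning

An algorithm fixes a grid $0=t_0<\dots<t_M=T$ in advance. The rewards of batch $\mathcal B_m=\{t_{m-1}+1,\dots,t_m\}$ are revealed only after time $t_m$.

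**Definition 2.1.** *The regret is*
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(\langle\phi(x_t,a),\theta^\star\rangle)-\mu(\langle\phi_t,\theta^\star\rangle)\Big).$$

## 3 A Regret Lower Bound

**Theorem 3.1** (RZK, Theorem 3.1). *Let $\mu$ be the identity. The worst-case expected regret $W$ of any algorithm with $M$ batches satisfies*
$$W\ge\frac15\max\left\{\frac{\sqrt{\min(d,M)}\,T}{M},\ d\sqrt T\Big(\frac T{d^2}\Big)^{\frac1{2(2^M-1)}}\right\}.$$

For both terms, take $\mathcal A=\{\pm1\}^d$, $\phi(x,a)=(x_ja_j)_{j\in[d]}$ with $\|x\|_2\le1$, and standard normal noise. We average the regret over a uniformly random $\sigma\in\{\pm1\}^d$.

**Proof of the first term.** Let $k=\min(d,M)$ and $\theta^\star=\sum_{j\le k}\sigma_je_j/\sqrt k$. The $k$ longest batches contain at least $kT/M$ rounds. Put $x_t=e_j$ in the $j$-th of these batches, and $x_t=0$ in all other batches. Nothing observed before the $j$-th of them ends depends on $\sigma_j$. Each of its rounds therefore loses $2/\sqrt k$ with probability $1/2$. Hence $W\ge\sqrt k\,T/M$.

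**Proof of the second term.** Let $x_t=(1,\dots,1)/\sqrt d$ and $\theta^\star=\frac12\sqrt{d/T}\,\sigma$. Every pair $(t,j)$ with $a_{t,j}\ne\sigma_j$ costs $1/\sqrt T$.

Flipping $\sigma_j$ moves each mean reward by $1/\sqrt T$, so the two laws of the history have KL divergence $1/2$. By Pinsker's inequality, the two probabilities of an error at $(t,j)$ sum to at least $1/2$. Hence $W\ge d\sqrt T/4$.

Now put $\alpha=1/(2^M-1)\le1/M$. The weighted AM–GM inequality gives
$$d\sqrt T\,(T/d^2)^{\alpha/2}=(d\sqrt T)^{1-\alpha}\,T^\alpha\le d\sqrt T+T/M\le5W.\qquad\square$$

## 4 Batched UCB for GLCB

**Algorithm 1** (BUCB-GLCB of RZK).

- **Input:** $T,d,M,\kappa$. If $\kappa>\sqrt T/d$, lower it to $\sqrt T/d$.
- **Grid and tuning:**
$$t_m=\Big\lfloor\frac{mT}M\Big\rfloor,\qquad\lambda=\frac{4d\ell}{\kappa^2},\qquad\beta_m=\sqrt{\log T+d\log\Big(1+\frac{t_m}{d\lambda}\Big)},\qquad\gamma_m=\sqrt\lambda+\frac{\beta_m}\kappa .$$
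- **After $m\ge0$ batches:** set $A_m=\lambda I+\sum_{t\le t_m}\phi_t\phi_t^\top$, and let $\hat\theta_m$ solve
$$\sum_{t\le t_m}\big(r_t-\mu(\langle\phi_t,\theta\rangle)\big)\phi_t=\kappa\lambda\theta. \tag{4.1}$$
- **For $t\in\mathcal B_m$:** choose the action with the largest score
$$\langle\phi(x_t,a),\hat\theta_{m-1}\rangle+\gamma_{m-1}\|\phi(x_t,a)\|_{A_{m-1}^{-1}}.$$

Equation (4.1) is the stationarity condition of a strongly convex function, so it has exactly one solution.

**Remark 4.1.** *Two details differ from RZK's printed algorithm.*

*(i) Their algorithm box omits the factor $1/\kappa$ in $\gamma_m$. Their Lemma 5.1 and their regret analysis include it, and we follow the analysis.*

*(ii) Their proof takes $\beta_m\le\kappa\sqrt\lambda$ for granted, which fails for large $\kappa$. Capping $\kappa$ ensures it. The cap preserves (2.1), and since $\sqrt T/d\ge1$, it leaves $\max(\kappa,1)/\kappa$ unchanged.*

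*Neither correction restricts the model or weakens the bound. Section S.2 shows that the bound is false if either is omitted.*

### 4.1 Main Upper Bound for Expected Regret

**Theorem 4.1** (RZK, Theorem 4.1). *In the setting of Section 2, Algorithm 1 satisfies*
$$\mathbf E[R_T]\le15\,\log\Big(1+\frac T{d^2}\Big)\,\frac{L_\mu\max(\kappa,1)}{\kappa}\Big(d\sqrt T+\frac{dT}M\Big).$$

## 5 Regret Analysis

By Remark 4.1 we may assume $\kappa\le\sqrt T/d$. Our potential is $G_m=\log\det(A_m/\lambda)$, which is nondecreasing with $G_0=0$. The tuning gives
$$G_m\overset{(a)}\le d\log\Big(1+\frac{t_m}{d\lambda}\Big)\overset{(b)}\le2d\ell,\qquad\beta_m^2\overset{(c)}\le4d\ell=\kappa^2\lambda,\qquad\gamma_m\le2\sqrt\lambda. \tag{5.1}$$
Step (a) is AM–GM for the eigenvalues of $A_m$. Step (b) uses $\lambda\ge d^3/T$, so that $T/(d\lambda)\le(T/d^2)^2$. Step (c) uses $\log T\le\ell+2(d-1)\log2\le2d\ell$.

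Let $E_m$ be the event that $\|\hat\theta_m-\theta^\star\|_{A_m}\le\gamma_m$. We need its probability for only one $m$ at a time. The proof is in Section S.1.

**Lemma 5.1.** *For each $m\in\{0,\dots,M\}$, we have $\mathbb P(E_m^c)\le1/\sqrt T$.*

Define the gap
$$\Delta_t=\max_{a\in\mathcal A}\langle\phi(x_t,a)-\phi_t,\theta^\star\rangle\in[0,2].$$
Since $\mu$ is nondecreasing and Lipschitz, $R_T\le L_\mu\sum_t\Delta_t$. Every batch has at most $b=2T/M$ rounds. The next lemma is the whole treatment of batching.

**Lemma 5.2.** *Let $m\in[M]$ and $\varepsilon>0$. On $E_{m-1}$,*
$$\sum_{t\in\mathcal B_m}(\Delta_t-\varepsilon)\le\Big(2b+\frac{4\lambda}\varepsilon\Big)(G_m-G_{m-1}).$$

*Proof.* Write $A=A_{m-1}$, $w_t=\|\phi_t\|_{A^{-1}}$ and $q=\sum_{t\in\mathcal B_m}w_t^2$. On $E_{m-1}$, the score of any feature $\phi$ lies between $\langle\phi,\theta^\star\rangle$ and $\langle\phi,\theta^\star\rangle+2\gamma_{m-1}\|\phi\|_{A^{-1}}$. Since $\phi_t$ has the largest score,
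$$\Delta_t\le4\sqrt\lambda\,w_t\le\varepsilon+4\lambda w_t^2/\varepsilon .$$
The sum in the lemma is thus at most $4\lambda q/\varepsilon$. It is also at most $2b$. Averaging these two bounds with weights $\frac1{1+q}$ and $\frac q{1+q}$ gives
$$\sum_{t\in\mathcal B_m}(\Delta_t-\varepsilon)\le\Big(2b+\frac{4\lambda}\varepsilon\Big)\frac q{1+q}.$$
The matrix $D=A^{-1/2}(A_m-A)A^{-1/2}$ is positive semidefinite with trace $q$. Therefore
$$\frac q{1+q}\le\log(1+q)\le\log\det(I+D)=G_m-G_{m-1}.\qquad\square$$

*Proof of Theorem 4.1.* Outside $E_{m-1}$, the inequality of Lemma 5.2 holds after adding $2|\mathcal B_m|$ to its right side. Sum over $m$, take expectations, and apply Lemma 5.1 and (5.1):
$$\mathbf E\sum_{t=1}^T\Delta_t\le\varepsilon T+2d\ell\Big(2b+\frac{4\lambda}\varepsilon\Big)+2\sqrt T .$$
The choice $\varepsilon=4d\ell/(\kappa\sqrt T)$ gives
$$\mathbf E[R_T]\le L_\mu\Big(\frac{12\,\ell d\sqrt T}\kappa+\frac{8\,\ell dT}M+2\sqrt T\Big).$$
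Since $2\le3\ell d$, the theorem follows. $\square$

**Remark 5.1.** *The cap on $\kappa$ enters only through (5.1). Whenever RZK's inequality $\beta_M\le\kappa\sqrt\lambda$ holds, we have $G_M\le4d\ell$. The same proof then applies without the cap, with at most twice the constant.*

## 6 Conclusion

Both terms of the upper bound are paid for by one potential, which increases by at most $2d\ell$ in total. Each unit of increase costs $4\lambda/\varepsilon$ for estimation and $2b$ for delayed feedback. The gap in $d$ between the upper and lower bounds is the same as in RZK.

## Supplementary material

### S.1 Proof of Lemma 5.1

Fix $m$, and write $A=A_m$, $\gamma=\gamma_m$ and $S=\sum_{t\le t_m}\xi_t\phi_t$. For each fixed $z\in\mathbf R^d$, conditioning round by round gives
$$\mathbf E\exp\Big(\langle z,S\rangle-\tfrac12z^\top(A-\lambda I)z\Big)\le1 .$$
Average over $z\sim\mathcal N(0,I/\lambda)$ and complete the square:
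$$\mathbf E\exp\Big(\tfrac12\|S\|_{A^{-1}}^2-\tfrac12G_m\Big)\le1 .$$
By Markov's inequality and (5.1), with probability at least $1-1/\sqrt T$ we have $\|S\|^2_{A^{-1}}\le\log T+G_m\le\beta_m^2$. We show that this implies $E_m$.

Put $u=\hat\theta_m-\theta^\star$ and
$$g(v)=\sum_{t\le t_m}\big[\mu(\langle\phi_t,\theta^\star+v\rangle)-\mu(\langle\phi_t,\theta^\star\rangle)\big]\phi_t+\kappa\lambda v .$$
Equation (4.1) says that $g(u)=S-\kappa\lambda\theta^\star$. Hence $\|g(u)\|_{A^{-1}}\le\beta_m+\kappa\sqrt\lambda=\kappa\gamma$.

Suppose that $\|u\|_A>\gamma$, and let $v=\gamma u/\|u\|_A$. Then $\|v\|_2\le\gamma/\sqrt\lambda\le2$, and
$$\kappa\gamma^2=\kappa\|v\|_A^2\overset{(a)}\le\langle v,g(v)\rangle\overset{(b)}<\langle v,g(u)\rangle\le\|v\|_A\|g(u)\|_{A^{-1}}\le\kappa\gamma^2 .$$
Step (a) applies (2.1) to each summand. Step (b) holds because $s\mapsto\langle v,g(sv)\rangle$ is strictly increasing. This is a contradiction. $\square$

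### S.2 Why the tuning must be corrected

This section only justifies Remark 4.1, and no proof above depends on it. In both examples $M=T$, and a context lists the available features. The links satisfy all of RZK's assumptions, including $\mu''\ge0$. The noises are independent and 1-sub-Gaussian, and some are identically zero.

#### S.2.1 The radius without $1/\kappa$

Let $d=2$ and $T\to\infty$. Take
$$n=\lceil\ell^4\rceil,\qquad\kappa=n^{-1/2},\qquad\mu(z)=\kappa z,\qquad\theta^\star=\big(\sqrt{1-\ell^{-2}},\,1/\ell\big).$$
Then $\lambda=8\ell n$. By (5.1), the printed radius $\sqrt\lambda+\beta_m$ lies between $\sqrt\lambda$ and $(1+\kappa)\sqrt\lambda$.

In the first $n$ rounds, offer only $e_1$, with standard normal noise. With probability above $0.15$ we have $\sum_{t\le n}\xi_t\le-\sqrt n$. On this event the first coordinate of the estimate is
$$\frac{n\theta_1^\star+\sqrt n\sum_{t\le n}\xi_t}{n+\lambda}\le0.$$

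Afterwards offer $e_2$ and $se_1$ without noise, where $s=\ell^{-1}(1+\frac1{32\ell})$. Suppose that $e_2$ has been chosen in all $k\ge0$ such rounds so far. The score of $se_1$ is then at most
$$\frac{s(1+\kappa)}{\sqrt{1+1/(8\ell)}}=\frac1\ell\Big(1-\frac1{32\ell}+O(\ell^{-2})\Big)<\frac1\ell .$$
The score of $e_2$ is at least $\frac k{\ell(\lambda+k)}+\sqrt{\frac\lambda{\lambda+k}}\ge\frac1\ell$.

So $e_2$ is always chosen, and each round loses $\kappa(s\theta_1^\star-1/\ell)\sim1/(32\ell^4)$. The expected regret is $\Omega(T/\log^4T)$, whereas the claimed bound is $\tilde O(\sqrt T)$.

#### S.2.2 The corrected radius without the cap

We bias the estimate with contexts that depend on past rewards, in the spirit of Hamidi and Bayati (2020) and Lattimore (2023). Let $d\to\infty$, $T=\lceil d^2e^{\sqrt{\log d}}\rceil$ and $\kappa^2=4d\ell$, so that $\lambda=1$. Take $\mu=\kappa\psi$, where
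$$\psi(z)=z\ \text{ for }z\ge-3,\qquad\psi(z)=\tanh(z+3)-3\ \text{ for }z<-3 .$$
Then $L_\mu=\kappa$ and $\psi>-4$. Index the coordinates by $0,\dots,n$, where $n=d-1$, and set
$$\theta^\star=e_0,\qquad\eta=(n\log n)^{-1/2},\qquad K=\sqrt{n\log n}/\kappa,\qquad N=\lfloor K/20\rfloor .$$
We have $K^2\sim\frac14\sqrt{\log d}\to\infty$, and $\gamma_m\le2K$ for large $d$. The contexts come in three stages.

1. For each $i\in[n]$, run $n$ rounds with independent uniform signs $\xi_{i1},\dots,\xi_{in}$ as noise. In the $k$-th, offer only $e_i/2+\eta c_{ik}e_0$, where $c_{ik}=\sum_{j<k}\xi_{ij}/j$. Since $|c_{ik}|\le1+\log n$, this feature has norm at most $1$.
2. Run $N$ noiseless rounds offering only $e_0$.
3. In the remaining $(1-o(1))T$ rounds, offer $0$ and $e_0$ without noise.

**The estimate after stage 2.** Let $\xi_i,c_i\in\mathbf R^n$ collect the values from block $i$, and define
$$H=I-\frac{\mathbf 1\mathbf 1^\top}{n+4},\qquad U=\frac\eta\kappa\sum_ic_i^\top H\xi_i,\qquad Q=\eta^2\sum_ic_i^\top Hc_i\ge0 .$$
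We first solve (4.1) with $\psi$ replaced by the identity in the stage 1 terms. Put $y_i=\xi_i/\kappa+\eta(1-\theta_0)c_i$. Coordinate $i\ge1$ gives $\theta_i=2\,\mathbf 1^\top y_i/(n+4)$, so block $i$ has residual vector $\kappa Hy_i$. Coordinate $0$ becomes
$$(1+Q)\theta_0=U+Q+N(1-\psi(\theta_0)), \tag{S.1}$$
which has a unique root because $\psi$ is continuous and increasing.

Write $c_i=\sum_j\xi_{ij}v_j/j$, where $v_j$ is the indicator vector of $\{k:k>j\}$. Since $0\preceq H\preceq I$,
$$\|Hv_j\|_2^2\le v_j^\top Hv_j=\frac{(n-j)(j+4)}{n+4}\le5j,\qquad(Hv_j)_j=-\frac{n-j}{n+4}.$$
It follows that $\mathbf EQ\le5+o(1)$ and $\mathbf EU\sim-K$. A quadratic form in independent uniform signs has variance at most twice the squared Frobenius norm of its matrix. Thus $\mathrm{Var}\,U\le(10+o(1))/\kappa^2$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
$$Q\le19\qquad\text{and}\qquad-2K\le U\le-K/2 .$$

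On this event the right side of (S.1) is at most $19-K/4$, so $\theta_0\le-K/100$ for large $d$. Then $\psi(\theta_0)<1$, and (S.1) also gives $\theta_0\ge-2K$. Consequently all entries of the $y_i$, and all values $\langle\phi_t,\theta\rangle$ from stage 1, are uniformly $o(1)$. These values lie where $\psi$ is the identity. Hence $\theta$ solves (4.1) itself and is the algorithm's estimate.

**The regret in stage 3.** On the same event, the score of $e_0$ is at most $-K/100+2K/\sqrt N$, which is negative for large $d$. The algorithm chooses $0$. This changes neither the estimate nor the design matrix, so it chooses $0$ in every remaining round and loses $\kappa$ each time.

Thus $\mathbf E[R_T]\ge\kappa T/3$ for large $d$. The claimed bound is $\mathsf{Polylog}(T,d)\,\kappa\,(d\sqrt T+d)$, which is $o(\kappa T)$.
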